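# A short proof of the consistency of balanced repeated replication for quantiles in stratified random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Wu (1992) showed that the balanced repeated replication variance estimators of a sample quantile are asymptotically equivalent to their linearized form, for almost all sequences of finite populations drawn from a superpopulation. Their theorem concerns stratified simple random sampling. It assumes bounded relative weights, retained fractions bounded away from zero, positive equicontinuous densities near the quantile and a weak tail condition. We give a short proof under the same assumptions, using one exponential inequality, a deterministic comparison of two quantiles and the balance identity. Consistency follows when the resample sizes are suitably matched to the design, for balanced and for randomly selected subsamples.

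*Key words and phrases.* Bahadur representation, balanced half-samples, Bernstein's inequality, finite population, random subsampling, variance estimation.

## 1. Introduction

The asymptotic variance of a sample quantile involves an unknown density, which makes it awkward to estimate from survey data. Balanced repeated replication (BRR), due to McCarthy (1969) and extended by Gurney and Jewett (1975), avoids the density by recomputing the quantile on a balanced family of subsamples. Krewski and Rao (1981) justified the method for smooth functions of means. For quantiles, Francisco and Fuller (1991) analyzed Woodruff's method, and Shao and Wu (1989) the delete-$d$ jackknife with i.i.d. data.

The BRR method for quantiles was justified by Shao and Wu (1992), referred to below as SW. Later work treats multistage designs, imputation and modified replicate weights; see Shao and Rao (1994), Shao and Tu (1995, Chapter 6), Shao, Chen and Chen (1998) and Rao and Shao (1999). Dey and Chaudhuri (2024) study quantile processes under the joint design and superpopulation law. We know of no shorter proof of the theorem of SW in its original form, although we have not been able to compare the later BRR proofs with ours line by line.

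The central result of SW is their Theorem 3.1. Its proof first obtains a Bahadur representation in probability and then upgrades it to a mean square statement. This takes a central limit theorem, two tail bounds for quantiles, two fourth-moment lemmas and a truncation argument. Three of the lemmas are split into cases according to the sampling fraction.

Our purpose is to prove the same theorem without these steps. We compare each replicate quantile directly with the full-sample quantile, on the probability scale. Unless a short list of inequalities fails, their difference equals its linear approximation up to a small *relative* error and a deterministic term of order $n^{-3/5}$. A relative error passes unchanged through a mean square, so uniform integrability is not needed. Replicates for which the list fails are too rare to matter.

The use of Bernstein's inequality on a grid is due to Bahadur (1966), and the passage to the probability scale is classical [see Kiefer (1967)]. From SW we take the balance identity, the domination of a replicate by the full sample, and the observation that each replicate is itself a stratified sample. We also take the variance calculations of Sections 4 and 5. What is needed from SW is proved again here.

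We now describe the framework. All quantities depend on an index $k\to\infty$, which is usually suppressed. Stratum $h$, $1\le h\le L$, consists of values $X_{h1},\dots,X_{hN_h}$ with distribution $H_h$, all the $X_{hi}$ being independent. Put
$$N=\sum_hN_h,\qquad W_h=N_h/N,\qquad F=\sum_hW_hH_h,$$
and assume $N\ge c_0k$ for some $c_0>0$. Nothing is assumed about the dependence between different $k$. Let $X$ denote the whole array. Let $\tilde F_h$ be the empirical distribution of stratum $h$, and $\tilde F=\sum_hW_h\tilde F_h$.

Independently in each stratum, a simple random sample $y_{h1},\dots,y_{hn_h}$, $n_h\ge2$, is taken without replacement and labelled in the order drawn. Fix integers $1\le r_h<n_h$ and set $d_h=n_h-r_h$. Write $n,r,d$ for the sums of $n_h,r_h,d_h$. Let $\mathbf S$ be the set of all $\mathbf s=(\mathbf s_1,\dots,\mathbf s_L)$ with $\mathbf s_h\subset\{1,\dots,n_h\}$ of size $r_h$. Define
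$$\hat F(x)=\sum_h\frac{W_h}{n_h}\sum_{i=1}^{n_h}1\{y_{hi}\le x\},\qquad 
\hat F^{\mathbf s}(x)=\sum_h\frac{W_h}{r_h}\sum_{i\in\mathbf s_h}1\{y_{hi}\le x\}.$$
Fix $0<p<1$ and let $G^{-1}(p)=\inf\{x:G(x)\ge p\}$. The $p$-quantiles of $F,\tilde F,\hat F,\hat F^{\mathbf s}$ are $\theta,\tilde\theta,\hat\theta,\hat\theta^{\mathbf s}$. A distribution function and its measure are denoted by the same letter.

A nonrandom set $\mathbf T\subset\mathbf S$ with $m\ge1$ elements is *balanced* if

- for each $h$, the number of $\mathbf s\in\mathbf T$ with $i,j\in\mathbf s_h$ is the same for all $i\ne j$;
- for each $h\ne h'$, the number of $\mathbf s\in\mathbf T$ with $i\in\mathbf s_h$ and $j\in\mathbf s_{h'}$ is the same for all $i,j$.

For a scale factor $\lambda>0$, the BRR variance estimators are
$$v_R(\mathbf T)=\frac n{\lambda m}\sum_{\mathbf s\in\mathbf T}(\hat\theta^{\mathbf s}-\hat\theta)^2,\qquad
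\tilde v_R(\mathbf T)=\frac n{\lambda m}\sum_{\mathbf s\in\mathbf T}(\hat\theta^{\mathbf s}-\bar\theta)^2,$$
where $\bar\theta=m^{-1}\sum_{\mathbf s\in\mathbf T}\hat\theta^{\mathbf s}$.

Section 2 contains the comparison of two quantiles, and Section 3 completes the proof of the theorem of SW. Sections 4 and 5 deduce consistency for balanced and for random subsampling.

The assumptions are those of SW, whose (3.2) and (3.3) appear as Conditions 4 and 5. The constants do not depend on $k$.

**Condition 1.** $\theta_L\le\theta\le\theta_U$, and $0<b_1\le F'\le b_2$ on $J=[\theta_L-b,\theta_U+b]$, where $b>0$.

**Condition 2.** $n\to\infty$ and $\max_h nW_h/n_h\le b_0$.

**Condition 3.** The functions $F_k'$ are equicontinuous on $J$.

**Condition 4.** $n_h\le\tau r_h$ for all $h$.

**Condition 5.** For some $c>0$, $\limsup_kF_k(-c)<p/\tau$ and $\liminf_kF_k(c)>1-(1-p)/\tau$.

## 2. A Bahadur-type inequality for two quantiles

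We write $\mathbf P$ for the law of $X$, and $P$, $E$, $\operatorname{Var}$ for probability, expectation and variance given $X$. A statement involving $o_p$ holds "a.s. $\mathbf P$" if it holds under $P$ for almost all $X$. We begin with a standard form of Bernstein's inequality.

**Lemma 2.1.** *Independently for each $h$, let $Z_{h1},\dots,Z_{h\nu_h}$ be either i.i.d. from $Q_h$ or a simple random sample without replacement from a finite population with distribution $Q_h$. Let $G$ give mass $W_h/\nu_h\le w$ to each $Z_{hi}$, and let $Q=\sum_hW_hQ_h$. If $Q(A)\le\mu$ and $0<t\le2\mu$, then*
$$\Pr\{|G(A)-Q(A)|>t\}\le2\exp\{-t^2/(4w\mu)\}.$$

**Proof.** Theorem 4 of Hoeffding (1963) states that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. In bounding the moment generating function we may therefore take all the $Z_{hi}$ independent. From $e^u\le1+u+u^2$ for $|u|\le1$ we get, for $|z|w\le1$,
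$$\mathrm Ee^{z[G(A)-Q(A)]}\le\exp\Big\{z^2\sum_h\frac{W_h^2}{\nu_h}Q_h(A)\Big\}\le e^{z^2w\mu}.$$
Apply Markov's inequality with $z=\pm t/(2w\mu)$. □

Assume Conditions 1 and 2 for the rest of the section, and put
$$K=\lceil n^{1/5}\rceil,\qquad\delta=K^{-3}.$$
Note that $F(\theta)=p$. We consider only $k$ so large that $(K+2)\delta\le bb_1$. There is then an increasing grid of points $x_j\in J$, with $x_0=\theta$, such that
$$F(x_j)=p+j\delta,\qquad |j|\le K+2.$$
The interval $I=[x_{-K-2},x_{K+2}]$ has length $O(K^{-2})$. Hence
$$\eta=\sup_{x\in I}|F'(x)-F'(\theta)|,$$
which never exceeds $b_2$, tends to zero under Condition 3.

Call a distribution function $G$ *regular* if
$$|G(x)-F(x)|\le K\delta\qquad\text{for }x=-c,\ \theta,\ c,\tag{2.1}$$
$$|G(x_j)-G(\theta)-j\delta|\le\delta\qquad\text{for }|j|\le K+2.\tag{2.2}$$
In this section $c$ may be any fixed number.

**Lemma 2.2.** *Assume Conditions 1, 2 and 4. For almost all $X$ and all $k\ge k_X$, the function $\tilde F$ is regular, and each one of $\hat F$ and $\hat F^{\mathbf s}$, $\mathbf s\in\mathbf S$, fails to be regular with $P$-probability at most*
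$$\pi=(4K+14)\exp\{-n^{1/5}/(1024\,b_0\tau)\}.$$

**Proof.** Regularity consists of $2K+7$ inequalities $|G(A)-F(A)|\le t_A$. Three of the sets $A$ are half-lines, with $t_A=K^{-2}$. The others are half-open intervals with endpoints $\theta$ and $x_j$, with $t_A=K^{-3}$. Put $\mu_A=4K^4t_A^2$, which equals $4$ for the half-lines and $4K^{-2}$ for the intervals. In both cases $F(A)+t_A\le\mu_A$.

By Lemma 2.1, if $Q(A)\le\mu_A$ for all these sets, then
$$\Pr\{|G(A)-Q(A)|>t_A/2\text{ for some }A\}\le(4K+14)\exp\{-1/(64wK^4)\}.\tag{2.3}$$

First take $G=\tilde F$, $Q=F$ and $w=1/N$. Since $K\le2n^{1/5}\le2N^{1/5}$, the bound is $O(N^{1/5}e^{-N^{1/5}/1024})=O(k^{-2})$. By the Borel–Cantelli lemma, for almost all $X$ and all large $k$,
$$|\tilde F(A)-F(A)|\le t_A/2\qquad\text{for every }A\text{ in the list}.$$

Fix such $X$ and $k$, so that $\tilde F(A)\le\mu_A$. For a fixed $\mathbf s$, the values $y_{hi}$, $i\in\mathbf s_h$, form a simple random sample from stratum $h$. Thus (2.3) applies under $P$ to $G=\hat F^{\mathbf s}$ and to $G=\hat F$, with $Q=\tilde F$ and $w=b_0\tau/n$. The bound is then at most $\pi$, and the triangle inequality finishes the proof. □

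The next result involves no probability.

**Theorem 2.1.** *Assume Conditions 1 and 2, with $k$ large enough for the grid to be defined. Let $G_1,G_2$ be regular, with $p$-quantiles $q_1,q_2$, and put $\ell=[G_2(\theta)-G_1(\theta)]/F'(\theta)$. Then*
$$|q_1-q_2-\ell|\le(\eta|\ell|+6\delta)/b_1.$$

**Proof.** Let $G$ be regular, $q=G^{-1}(p)$ and $i=\lfloor[p-G(\theta)]/\delta\rfloor$. By (2.1), $|i|\le K$, and by (2.2),
$$G(x_{i-2})\le G(\theta)+(i-1)\delta<p<G(\theta)+(i+1)\delta\le G(x_{i+2}).$$
So $x_{i-2}\le q\le x_{i+2}$. It follows that $q\in I$ and
$$\big|[F(q)-p]-[p-G(\theta)]\big|\le3\delta.\tag{2.4}$$

Using (2.4) for $G_1$ and $G_2$ gives $F(q_1)-F(q_2)=F'(\theta)\ell+\rho$ with $|\rho|\le6\delta$. The left side equals $F'(\xi)(q_1-q_2)$ for some $\xi\in I$. Therefore
$$q_1-q_2-\ell=\frac{[F'(\theta)-F'(\xi)]\ell+\rho}{F'(\xi)}.\qquad\square$$

**Remarks.** The following two remarks are not used in the proofs.

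1. Condition 4 enters Lemma 2.2 only for the replicates. Taking $G_1=\hat F$ and $G_2=\tilde F$, for which $E\ell^2=O(n^{-1})$, we obtain under Conditions 1–3
$$\hat\theta-\tilde\theta=[\tilde F(\theta)-\hat F(\theta)]/F'(\theta)+o_p(n^{-1/2})\quad\text{a.s. }\mathbf P.$$

2. SW instead expand each quantile about $\theta$. Their Theorem 2.1 asserts that $\hat\theta-\theta-[p-\hat F(\theta)]/F'(\theta)=o_p(n^{-1/2})$ a.s. $\mathbf P$. This can fail when $n/N$ does not tend to zero. Given $X$, the sequence $n^{1/2}[p-\hat F(\theta)]$ need not be tight, as the lemma of Ghosh (1971) requires.

   For an example take $L=1$, $N=k$, $n=\lfloor k/2\rfloor$ and $p=1/2$. Let the populations be initial segments of one i.i.d. sequence with $F^{-1}(\frac12+u)=u+u\psi(u)$ near $u=0$, where $\psi(u)=1/\log\log\log(1/|u|)$ and $\psi(0)=0$. Conditions 1–3 hold, with $\theta=0$ and $F'(0)=1$.

   By the law of the iterated logarithm, almost surely $|\tilde F(0)-\frac12|\ge\frac12(k^{-1}\log\log k)^{1/2}$ for infinitely many $k$. Along these $k$, (2.4) shows that $u=F(\hat\theta)-\frac12$ satisfies $|u|\ge\frac14(k^{-1}\log\log k)^{1/2}$ with $P$-probability tending to one. The remainder is then $u\psi(u)+O(\delta)$, while $k^{1/2}|u|\psi(u)\to\infty$. Comparing two sample quantiles with each other avoids this difficulty.

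## 3. Linearization of the BRR variance estimators

Let $\hat p_h=n_h^{-1}\sum_i1\{y_{hi}\le\theta\}$, and put
$$\hat\sigma_h^2=\frac{n_h}{n_h-1}\,\frac{\hat p_h(1-\hat p_h)}{F'(\theta)^2},\qquad V=\sum_h\frac{W_h^2d_h}{n_hr_h}\hat\sigma_h^2.$$
Here $\hat\sigma_h^2$ is the $s_{kh}^2$ of SW. Conditions 1, 2 and 4 give the deterministic bounds
$$\hat\sigma_h^2\le\frac1{2b_1^2},\qquad V\le\frac{b_0\tau}{2b_1^2n}.\tag{3.1}$$

**Theorem 3.1.** *Assume Conditions 1–5, and let $\mathbf T$ be balanced for each $k$. Then, a.s. $\mathbf P$,*
$$\frac1m\sum_{\mathbf s\in\mathbf T}(\hat\theta^{\mathbf s}-\hat\theta)^2=V+o_p(n^{-1}),\qquad
\frac1m\sum_{\mathbf s\in\mathbf T}(\hat\theta^{\mathbf s}-\bar\theta)^2=V+o_p(n^{-1}).$$

**Remarks.**

1. Since $r\le n\le\tau r$, the errors may equally be written $o_p(r^{-1})$. This is Theorem 3.1 of SW, with its second assertion read as in their definition of $\tilde v_R$. There is no restriction on $m$, on the number of strata, on the sampling fractions or on how slowly $n$ grows.

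2. The same proof covers sampling with replacement within strata, provided $n\le N$.

For numbers $a_{\mathbf s}$, write $\langle a\rangle=m^{-1}\sum_{\mathbf s\in\mathbf T}a_{\mathbf s}$ and $\|a\|=\langle a^2\rangle^{1/2}$. Set
$$\Delta_{\mathbf s}=\hat\theta^{\mathbf s}-\hat\theta,\qquad \ell_{\mathbf s}=[\hat F(\theta)-\hat F^{\mathbf s}(\theta)]/F'(\theta).$$
Balance is used only through the following identity.

**Lemma 3.1.** *If $\mathbf T$ is balanced and $r\ge2$, then $\langle\ell\rangle=0$ and $\|\ell\|^2=V$.*

**Proof.** Let $e_{hi}=1\{i\in\mathbf s_h\}$. Since $\sum_ie_{hi}=r_h$, balance forces
$$\langle e_{hi}e_{hj}\rangle=\frac{r_h(r_h-1)}{n_h(n_h-1)}\quad(i\ne j),\qquad
\langle e_{hi}e_{h'j}\rangle=\frac{r_hr_{h'}}{n_hn_{h'}}\quad(h\ne h').$$
Summing over all units other than $(h,i)$ gives $(r-1)\langle e_{hi}\rangle=(r-1)r_h/n_h$.

Thus the $e_{hi}$ have the same first and second moments over $\mathbf T$ as over $\mathbf S$. As $\ell_{\mathbf s}$ is affine in the $e_{hi}$, we may take $\mathbf T=\mathbf S$. The assertions are then the formulas $0$ and $\sum_hW_h^2(r_h^{-1}-n_h^{-1})\hat\sigma_h^2$ for the bias and variance of a stratified sample mean [Cochran (1977), Chapter 5]. □

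**Proof of Theorem 3.1.** Fix $X$ as in Lemma 2.2 and let $k$ be large. The event $B$ that $\hat F$ is regular has probability at least $1-\pi\to1$.

On $B$, (2.1) and Condition 5 give $\tau\hat F(-c)<p$ and $\tau[1-\hat F(c)]<1-p$. By Condition 4, $\hat F^{\mathbf s}(A)\le\tau\hat F(A)$ for every set $A$. So $\hat\theta$ and all the $\hat\theta^{\mathbf s}$ lie in $[-c,c]$, and $|\Delta_{\mathbf s}-\ell_{\mathbf s}|\le C=2c+1/b_1$.

Let $\chi_{\mathbf s}$ be the indicator that $\hat F^{\mathbf s}$ is not regular. Use the bound $C$ when $\chi_{\mathbf s}=1$, and Theorem 2.1 when $\chi_{\mathbf s}=0$. On $B$, this gives
$$|\Delta_{\mathbf s}-\ell_{\mathbf s}|\le(\eta|\ell_{\mathbf s}|+6\delta)/b_1+C\chi_{\mathbf s}\qquad\text{for all }\mathbf s\in\mathbf S.\tag{3.2}$$
By the triangle inequality and Lemma 3.1, on $B$,
$$\|\Delta-\ell\|\le(\eta V^{1/2}+6\delta)/b_1+C\|\chi\|.$$

Now $\eta\to0$, $V=O(n^{-1})$ by (3.1), and $\delta\le n^{-3/5}$. Also $E\|\chi\|^2=\langle E\chi\rangle\le\pi=o(n^{-1})$. Hence
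$$\|\Delta-\ell\|=o_p(n^{-1/2}).$$
The first assertion follows from
$$\big|\|\Delta\|^2-V\big|\le\|\Delta-\ell\|\,(2V^{1/2}+\|\Delta-\ell\|).$$
The left side of the second assertion is $\|\Delta\|^2-\langle\Delta\rangle^2$, and $|\langle\Delta\rangle|=|\langle\Delta-\ell\rangle|\le\|\Delta-\ell\|$. □

## 4. Consistency for balanced subsampling

For nonrandom numbers $a_h\in[0,1]$, let
$$v(a)=\frac n{F'(\theta)^2}\sum_h\frac{a_hW_h^2}{n_h}\,\frac{N_h}{N_h-1}\,\tilde F_h(\theta)[1-\tilde F_h(\theta)].$$
The choice $a_h=1-n_h/N_h$ gives $n\operatorname{Var}[\hat F(\theta)]/F'(\theta)^2$. The choice $a_h=1$ omits the finite population correction.

**Theorem 4.1.** *Assume Conditions 1–5, and let $\mathbf T$ be balanced. Suppose that $\lambda^{-1}=O(1)$ and*
$$\sum_hW_h\,|d_h/r_h-\lambda a_h|\to0.\tag{4.1}$$
*Then $v_R(\mathbf T)-v(a)$ and $\tilde v_R(\mathbf T)-v(a)$ are $o_p(1)$ a.s. $\mathbf P$.*

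**Proof.** By Theorem 3.1, both estimators equal $nV/\lambda+o_p(1)$. Let $U=n\sum_ha_hW_h^2\hat\sigma_h^2/n_h$, so that $EU=v(a)$. From (3.1) and Condition 2,
$$|nV/\lambda-U|\le\frac{b_0}{2b_1^2\lambda}\sum_hW_h|d_h/r_h-\lambda a_h|\to0.$$
As a function of $\hat p_h$, $\hat\sigma_h^2$ has Lipschitz constant at most $2/b_1^2$, and $\operatorname{Var}\hat p_h\le1/(4n_h)$. Since the strata are sampled independently,
$$\operatorname{Var}U\le\frac{n^2}{b_1^4}\sum_h\frac{W_h^4}{n_h^3}\le\frac{b_0^3}{b_1^4n}\to0.\qquad\square$$

**Remark.** Theorem 4.1 of SW is the case $a_h=1$, $\lambda=d/r$. Their Theorem 4.2 is the case $a_h=1-n_h/N_h$, $\lambda=d/\sum_ha_hr_h$. In both they assume (4.1) and $n=O(d)$, and the latter implies $\lambda^{-1}=O(1)$.

## 5. Consistency for random subsampling

Partition $\mathbf S$ into blocks of equal size. Independently of the data, select $u$ blocks by simple random sampling, with or without replacement. Let $\mathbf T^*$ be their union, counted with multiplicity. From now on $P$ includes this selection.

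**Theorem 5.1.** *Assume Conditions 1, 2, 4 and 5, $\lambda^{-1}=O(1)$ and $u\to\infty$. Then $v_R(\mathbf T^*)-v_R(\mathbf S)$ and $\tilde v_R(\mathbf T^*)-\tilde v_R(\mathbf S)$ are $o_p(1)$ a.s. $\mathbf P$.*

**Proof.** Integrating the bound of Lemma 2.1 with $\mu=1$ gives $E[G(\theta)-\tilde F(\theta)]^4=O(n^{-2})$ for $G=\hat F$ and $G=\hat F^{\mathbf s}$. So $E\ell_{\mathbf s}^4=O(n^{-2})$. Inequality (3.2) did not use Condition 3. Together with $\eta\le b_2$ and $\pi=o(n^{-2})$, it yields $E(\Delta_{\mathbf s}^41_B)=O(n^{-2})$ uniformly in $\mathbf s$.

Let $M_j$ and $M_j^*$ be the averages of $(n^{1/2}\Delta_{\mathbf s})^j$ over $\mathbf S$ and $\mathbf T^*$. We have shown that $M_4=O_p(1)$, and hence $M_1$ and $M_2$ are $O_p(1)$. Given the sample, $M_j^*$ has mean $M_j$ and variance at most $M_{2j}/u$. Therefore $M_j^*-M_j=o_p(1)$ for $j=1,2$. The result follows because $v_R(\mathbf S)=M_2/\lambda$ and $\tilde v_R(\mathbf S)=(M_2-M_1^2)/\lambda$, and likewise for $\mathbf T^*$. □

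**Remark.** Since $\mathbf S$ is balanced, the estimators based on $\mathbf T^*$ are consistent for $v(a)$ under the remaining assumptions of Theorem 4.1 when $u\to\infty$. The statement of Theorem 5.1 in SW does not list Conditions 2, 4 and 5, but its proof relies on them through their Lemma 3.4.
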